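\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\TV}{TV}

\begin{document}
\begin{frontmatter}

\title{Lifting the analytic Daum--Huang solution to strongly nonlinear measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The exact Daum--Huang particle flow can be solved analytically, but its exactness rests on a linear measurement and a Gaussian prior. Here the analytic solution is lifted to nonlinear vector measurements and general priors. This gives two deterministic flows without weights, driven by a gain that is computed once from the prior. The mean total variation error of the first is at most $\Delta\log(1+\mathrm{SNR})/\sqrt2$ in all state and measurement dimensions, where $\Delta$ is a Stein-type discrepancy of the predicted measurement. The second has an error bound that is independent of the noise. For Gaussian priors and a fixed number of polynomial measurements of bounded degree, it is asymptotically exact if and only if the predicted measurement is asymptotically Gaussian. The measurement need not be close to linear. For quadratic measurements the gain amounts to linearizing halfway between the particle and the prior mean. On a standard test model every other point of that segment fails, including those used by the exact and localized exact flows.
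\end{abstract}

\begin{keyword}
Particle flow \sep Nonlinear filtering \sep Localization \sep Total variation \sep Stein discrepancy
\end{keyword}
\end{frontmatter}

\section{Introduction}

The Bayesian update is the hard step of nonlinear state estimation. Kalman-type filters make it cheap by treating the state and the measurement as jointly Gaussian. Particle filters avoid this assumption, but their weights collapse in high dimensions \cite{snyder}. Daum and Huang proposed to move the particles to the posterior along a differential equation instead \cite{dh07}. Their exact flow (EDH) does so without error in the linear Gaussian case \cite{dh10}. For nonlinear models the measurement is linearized, either at the particle mean or, in the localized variant (LEDH), at every particle \cite{ding}.

T\"or\H{o} and B\'ecsi solved the exact flow analytically for a scalar measurement \cite{tb}. In their experiments with quadratic measurements, one analytic step performed poorly and the expensive localized flow performed best. They named the amount of localization and the vector case as matters for further work. Behind these lies a more basic question. When can a flow this simple produce the true posterior of a measurement that is far from linear?

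Existing guarantees come at a price. Importance weights correct the flow \cite{licoates}, but they can degenerate again. The flows of \cite{reich,fpf} are exact, but require a Poisson equation to be solved for the current density at every instant. The error bounds for ensemble Kalman filters in \cite{carrillo,calvello} require the \emph{joint} law of state and measurement to be nearly Gaussian, which is verified there for nearly linear models. Anderson's filter updates the predicted measurement first and transfers the increments to the state by linear regression \cite{anderson}. Baptista, Hosseini and Hsu \cite{bhh} show that such a transfer is exact whenever one has a map between the conditional laws of the prior on the level sets of the measurement. They give this map explicitly for a Gaussian prior and a linear measurement.

This paper gives an explicit transfer for nonlinear measurements and proves that it works. The analytic solution is rewritten as a rotation in measurement space, and the rotation is lifted to the state space. The error of the full posterior is then controlled by a quantity that measures how Gaussian the predicted measurement \emph{alone} is (Theorems~\ref{t:plain} and~\ref{t:norm}). This quantity tends to zero for many high-dimensional models that remain strongly nonlinear. For polynomial measurements, marginal Gaussianity is necessary and sufficient (Theorem~\ref{t:iff}). On the quadratic measurement model of \cite{tb}, the correct amount of localization is exactly one half (Theorem~\ref{t:half}).

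Two ingredients are borrowed. The gain solves the Poisson equation of the feedback particle filter \cite{fpf}, here for the prior only. The matrix $S$ below and its discrepancy come from Stein's method \cite{chatterjee,np,lnp}, where they bound the distance of the predicted measurement from a Gaussian. What is new is their use to construct and control the conditional law of the whole state.

Section~\ref{s:eq} defines the flows and Section~\ref{s:gen} proves the general error bounds. Section~\ref{s:gauss} solves the Gaussian prior case. Section~\ref{s:app} applies the results and compares them with the existing flows, and Section~\ref{s:conc} concludes.

\section{The particle flow equations}\label{s:eq}

Let the state $x\in\R^n$ have a positive $C^1$ prior density $p$, and let
\begin{equation}
z=h(x)+v,\qquad v\sim\mathcal N(0,R),
\end{equation}
where $h:\R^n\to\R^m$ is $C^2$ and $v$ is independent of $x$. The predicted measurement $h(x)$ has mean $\bar h$ and a positive definite covariance $C$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\gamma$ for the standard Gaussian density on $\R^m$.

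Choose $W$ with $WCW^\top=I$ and $WRW^\top=\operatorname{diag}(r_1,\dots,r_m)$. Define angles $\varphi_a\in(0,\pi/2]$ by $\cot\varphi_a=\sqrt{r_a}$, and put
\begin{equation}
\Theta=\operatorname{diag}(\varphi_a),\qquad y(x)=W(h(x)-\bar h),\qquad \omega=\sin\Theta\;W(z-\bar h).
\end{equation}
Thus $y$ is the whitened predicted measurement and $\omega$ is the whitened innovation. The model becomes
\begin{equation}\label{e:model}
\omega=\sin\Theta\;y(x)+\cos\Theta\;v',\qquad v'\sim\gamma .
\end{equation}
The largest signal-to-noise ratio is $s=1/\min_a r_a$.

\subsection{The analytic solution as a rotation}

Take the prior $\mathcal N(\bar x,P)$ and a scalar measurement $h(x)=Hx$, so that $C=HPH^\top$. The state transition matrix found in \cite{tb} is
\[
\Phi(1,0)=I+\frac{PH^\top H}{C}\left(\sqrt{\frac{R}{C+R}}-1\right).
\]
The exact flow carries $\bar x$ to the Kalman mean. It therefore sends a prior particle $x^-$ to
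\[
x^+=\bar x+\frac{PH^\top(z-\bar h)}{C+R}+\Phi(1,0)(x^--\bar x).
\]
In the whitened variables this reads
\begin{gather}
y(x^+)=\cos\Theta\;y(x^-)+\sin\Theta\;\omega, \label{e:rot}\\
x^+=x^-+C^{-1/2}PH^\top\big(y(x^+)-y(x^-)\big). \label{e:lin}
\end{gather}
Equation \eqref{e:rot} is one component of a rotation of the pair $(y,\omega)$, and it makes sense for every model. Only the linear transfer \eqref{e:lin} has to be replaced.

\subsection{The lifted flows}

A \emph{gain} is a $C^1$ map $G:\R^n\to\R^{n\times m}$ whose columns satisfy
\begin{equation}\label{e:gain}
-\dv(p\,G_a)=p\,y_a,\qquad a=1,\dots,m .
\end{equation}
It depends on the prior and on $h$, but not on the measured value. With $Dy$ the Jacobian of $y$, define the $m\times m$ matrix $S(x)=Dy(x)\,G(x)$ and the prior averages
\begin{equation}
\Delta^2=\E\|S-I\|_F^2,\qquad \Delta_1^2=\sum_{i=1}^n\E\|\partial_iS\|_F^2,\qquad \Gamma^2=\E\|G\|_F^2 .
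\end{equation}
We assume throughout that $\Delta$ and $\Gamma$ are finite. The field $p\,y_aG_b$ is then integrable, and so is its divergence $p\,(S_{ab}-y_ay_b)$. Hence $\E S=I$, and $\Delta$ measures the fluctuation of $S$. The conditional mean $\E[S\mid y]$ is a Stein kernel of $y$, so $\Delta$ dominates the Stein discrepancy of \cite{lnp}.

Both flows start at $x(0)=x^-$ and return $x^+=x(1)$. The \emph{plain flow}, for positive definite $R$, is
\begin{equation}\label{e:plain}
\frac{\diff x}{\diff\lambda}=G(x)\,\Theta\cos(\lambda\Theta)^{-1}\big(\omega-\sin(\lambda\Theta)\,y(x)\big).
\end{equation}
The \emph{normalized flow}, for any $R\succeq0$, is defined where $S$ is invertible by
\begin{equation}\label{e:norm}
\frac{\diff x}{\diff\lambda}=G(x)S(x)^{-1}\,\Theta\big(\cos(\lambda\Theta)\,\omega-\sin(\lambda\Theta)\,y(x^-)\big).
\end{equation}
Multiplying \eqref{e:norm} by $Dy$ and integrating shows that the normalized flow satisfies \eqref{e:rot} exactly. In the linear Gaussian case $G=PH^\top W^\top$ is a gain with $S=I$. The two flows then coincide, and for $m=1$ they give \eqref{e:rot} and \eqref{e:lin}.

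Let $Q_\omega$ be the law of $x^+$ when $x^-\sim p$. Let $\Pi_\omega$ be the true posterior and $\nu$ the true law of $\omega$. The error of an update is
\begin{equation}
\err=\int\TV(Q_\omega,\Pi_\omega)\,\nu(\diff\omega),
\end{equation}
where $\TV$ is the largest difference between the probabilities of an event. Equivalently, $\err=\TV(\nu\otimes Q,\nu\otimes\Pi)$ is the distance between the joint laws of $(x^+,\omega)$ and $(x,\omega)$.

A particle whose trajectory does not exist on all of $[0,1]$ is called \emph{lost}. It is sent to an extra point outside $\R^n$ and so counts fully as error. Any other treatment of lost particles can only decrease $\err$.

\section{General properties of the lifted flows}\label{s:gen}

The measurement can be removed from the equations of motion by adding a variable $w\in\R^m$. Consider
\begin{equation}\label{e:ext}
\frac{\diff x}{\diff\lambda}=K(x)\,\Theta w,\qquad \frac{\diff w}{\diff\lambda}=-\Theta\,y(x)-B_\lambda(x)\,w,\qquad w(0)=\omega,
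\end{equation}
with
\[
K=G,\quad B_\lambda=\tan(\lambda\Theta)(S-I)\Theta\qquad\text{or}\qquad K=GS^{-1},\quad B_\lambda=0 .
\]
Along a solution, the derivative of $\sin(\lambda\Theta)y+\cos(\lambda\Theta)w$ is
\[
\sin(\lambda\Theta)(Dy\,K-I)\Theta w-\cos(\lambda\Theta)B_\lambda w ,
\]
which vanishes for both choices. Therefore
\begin{equation}\label{e:cons}
\sin(\lambda\Theta)\,y(x(\lambda))+\cos(\lambda\Theta)\,w(\lambda)=\omega .
\end{equation}
For the first choice, solving \eqref{e:cons} for $w$ gives the plain flow. For the second, $(y,w)$ rotates at constant speed, which gives the normalized flow.

At $\lambda=1$, equation \eqref{e:cons} has the form of the model \eqref{e:model}, with $w$ in the role of the noise. It is thus enough to show that \eqref{e:ext} nearly preserves the product density $\mu(x,w)=p(x)\gamma(w)$. Write $u=(x,w)$, let $f_\lambda(u)$ be the right side of \eqref{e:ext}, and let $\Omega$ be the open set on which it is defined.

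\begin{lemma}\label{l:inv}
Let $\rho$ be a $C^1$ function on $\R^{n+m}$ with $0\le\rho\le\mu$, whose support lies in $\Omega$ and for which $\int_0^1\!\int\rho|f_\lambda|<\infty$. Put
\[
\delta=1-\int\rho\diff u+\frac12\int_0^1\!\!\int|\dv(\rho f_\lambda)|\diff u\diff\lambda .
\]
Then $\TV(\gamma\otimes Q,\nu\otimes\Pi)\le\delta$ and $\err\le2\delta$.
\end{lemma}

\begin{proof}
Let $T_\lambda(u)$ be the solution started at $u$, and let $J_\lambda(u)>0$ be its Jacobian determinant. Start $u$ from $\mu$, and let $\sigma$ be the density of the end points of the solutions that reach $\lambda=1$. Thus $\sigma(T_1u)J_1(u)=\mu(u)$ for these solutions. We first show that
\begin{equation}\label{e:overlap}
\int\min(\sigma,\mu)\ge1-\delta .
\end{equation}

Suppose that $\rho$ has compact support. Set $F_\lambda(u)=\rho(T_\lambda u)J_\lambda(u)$ as long as the solution exists, and $F_\lambda(u)=0$ otherwise. Before a solution ceases to exist, it leaves the support of $\rho$ for good. So $F$ is $C^1$ in $\lambda$, and Liouville's formula gives
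\[
\partial_\lambda F_\lambda(u)=\dv(\rho f_\lambda)(T_\lambda u)\,J_\lambda(u)
\]
while the solution exists. The map $T_\lambda$ is injective and $\dv(\rho f_\lambda)$ has integral zero. Hence the negative part of $\partial_\lambda F_\lambda$ has integral at most $\frac12\int|\dv(\rho f_\lambda)|$. Since $F_0=\rho$, it follows that $\int\min(F_0,F_1)\ge1-\delta$. Moreover, $F_1$ vanishes for lost solutions, and for the others
\[
\min(F_0,F_1)\le J_1\cdot\min(\sigma,\mu)\circ T_1 .
\]
A change of variables gives \eqref{e:overlap}.

For general $\rho$, apply this to $\rho(u)\eta(u/\ell)$, where $0\le\eta\le1$ is smooth, compactly supported and equal to $1$ near the origin. The additional divergence term has $L^1$ norm $O(1/\ell)$, so \eqref{e:overlap} follows as $\ell\to\infty$.

Now apply the map $(x,w)\mapsto(x,\sin\Theta\,y(x)+\cos\Theta\,w)$. By \eqref{e:model}, the image of $\mu$ is the true joint law $\nu\otimes\Pi$. Starting from $\mu$ means that $x^-\sim p$ and $\omega\sim\gamma$ are independent. By \eqref{e:cons}, the image of $\sigma$ is therefore the part of $\gamma\otimes Q$ carried by particles that are not lost. Both joint laws dominate the image of $\min(\sigma,\mu)$, so their distance is at most $\delta$.

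Taking marginals gives $\TV(\gamma,\nu)\le\delta$. Since $\TV(\nu\otimes Q,\gamma\otimes Q)=\TV(\nu,\gamma)$, the triangle inequality gives $\err\le2\delta$.
\end{proof}

\subsection{The plain flow}

\begin{theorem}\label{t:plain}
For every prior, measurement function and gain as above, and all $n$ and $m$, the plain flow satisfies
\[
\err\le\frac{\Delta}{\sqrt2}\,\log(1+s).
\]
\end{theorem}

\begin{proof}
Take $\rho=\mu$ in Lemma~\ref{l:inv}. The integrability condition holds because $\Gamma$ and $\Delta$ are finite. By \eqref{e:gain} and $\nabla\gamma=-w\gamma$,
\[
\frac{\dv(\mu f_\lambda)}{\mu}=-y^\top\Theta w+w^\top\Theta y+w^\top B_\lambda w-\tr B_\lambda=w^\top B_\lambda w-\tr B_\lambda .
\]
For fixed $x$ and $w\sim\gamma$, this has mean zero and variance at most $2\|B_\lambda\|_F^2$. With $\varphi=\max_a\varphi_a$ we have $\|B_\lambda\|_F\le\varphi\tan(\lambda\varphi)\|S-I\|_F$. Hence
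\[
2\delta\le\sqrt2\,\Delta\int_0^1\varphi\tan(\lambda\varphi)\diff\lambda=\sqrt2\,\Delta\log\frac1{\cos\varphi}.
\]
Finally, $1/\cos^2\varphi=1+s$.
\end{proof}

\subsection{The normalized flow}

The normalized flow removes the dependence on the noise, at the cost of one derivative of $S$.

\begin{theorem}\label{t:norm}
For every $R\succeq0$, including $R=0$, the normalized flow satisfies
\[
\err\le9\sqrt m\,\Delta+13\,\Gamma\Delta_1 .
\]
\end{theorem}

\begin{proof}
Let $\varepsilon(x)=\|S(x)-I\|_F$ and $\chi=\max(1-4\varepsilon^2,0)^2$. The function $\chi$ is $C^1$ in $x$. As a function of $\varepsilon$ it has Lipschitz constant below $3.1$, so
\[
1-\chi\le3.1\,\varepsilon,\qquad |\partial_i\chi|\le3.1\,\|\partial_iS\|_F .
\]
On the support of $\chi$ we have $\varepsilon\le1/2$, hence $\|S^{-1}\|\le2$ and $\|I-S^{-1}\|\le2\varepsilon$. Put $V=\chi S^{-1}$, extended by zero. Then
\[
\|\partial_iV\|\le(2\cdot3.1+4)\|\partial_iS\|_F=10.2\,\|\partial_iS\|_F .
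\]

Take $\rho=\chi\mu$, which meets the conditions of Lemma~\ref{l:inv}. Let $G^{(i)}$ be the $i$th row of $G$. By \eqref{e:gain},
\[
\frac{\dv(\rho f_\lambda)}{\mu}=\zeta^\top\Theta w,\qquad \zeta^\top=\chi\,y^\top(I-S^{-1})+\sum_iG^{(i)}\partial_iV .
\]
Since $\E|y|^2=m$, the Cauchy--Schwarz inequality gives
\[
\E|\zeta|\le2\sqrt m\,\Delta+10.2\,\Gamma\Delta_1 .
\]
For fixed $x$, the mean of $|\zeta^\top\Theta w|$ is $\sqrt{2/\pi}\,|\Theta\zeta|\le\sqrt{\pi/2}\,|\zeta|$. Therefore
\[
2\delta\le6.2\,\Delta+\sqrt{\pi/2}\,\big(2\sqrt m\,\Delta+10.2\,\Gamma\Delta_1\big)\le9\sqrt m\,\Delta+13\,\Gamma\Delta_1 .\qedhere
\]
\end{proof}

The case $R=0$ gives an approximate version of the map between level sets required in \cite{bhh}. It reduces any update that sees the state only through $h$ to an update in $m$ dimensions. Examples are non-Gaussian noise, clutter, quantization and a further nonlinearity applied to $h$.

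\begin{corollary}\label{c:lik}
Let $z$ have conditional law $\Lambda(\cdot\mid h(x))$, where $\Lambda$ is any probability kernel from $\R^m$. Given $z$, draw $\omega$ from the posterior of the $m$-dimensional model with prior $\gamma$ and likelihood $\Lambda(\cdot\mid\bar h+W^{-1}\omega)$. Then run the normalized flow with $\Theta=(\pi/2)I$. The mean total variation distance of the output from the true posterior obeys the bound of Theorem~\ref{t:norm}.
\end{corollary}

\begin{proof}
For $\omega\sim\gamma$, Lemma~\ref{l:inv} shows that the laws of $(x^+,\omega)$ and $(x,y(x))$ are within the $\delta$ of the last proof. In both pairs, draw $z$ from $\Lambda$ using the second component, and then discard that component. The distance does not increase. The second pair now has the true law of $(x,z)$. In the first, the law of $x^+$ given $z$ is that of the stated procedure. Replacing its marginal of $z$ by the true one costs at most another $\delta$.
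\end{proof}

\section{Solution for a Gaussian prior}\label{s:gauss}

Let the prior be $\mathcal N(\bar x,P)$, and let the second derivatives of $h$ grow at most polynomially. Equation \eqref{e:gain} is then solved by inverting the Ornstein--Uhlenbeck operator \cite[Chapter~2]{np}:
\begin{equation}\label{e:mehler}
G_a(x)=P\int_0^1\E\Big[(\nabla y_a)\big(\bar x+t(x-\bar x)+\sqrt{1-t^2}\,\xi\big)\Big]\diff t,\qquad\xi\sim\mathcal N(0,P).
\end{equation}
This gain is used for all Gaussian priors below. The flows and their errors are invariant under affine changes of the state, so we evaluate all bounds in coordinates with $\bar x=0$ and $P=I$.

In these coordinates, if $y_a^{(i)}$ is the component of degree $i$ in the Hermite expansion of $y_a$, then $G_a=\sum_i\nabla y_a^{(i)}/i$. It follows that $\E|G_a|^2\le1$, so $\Gamma\le\sqrt m$. For a polynomial $h$ of degree at most $d$, the gain is an explicit polynomial and $S$ has degree at most $2d-2$. Then $\Delta_1\le\sqrt{2d-2}\,\Delta$, and Theorem~\ref{t:norm} becomes
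\begin{equation}\label{e:poly}
\err\le\big(9+13\sqrt{2d-2}\big)\sqrt m\,\Delta .
\end{equation}

\subsection{Measurements with small curvature in each direction}

Suppose that $\|\nabla^2y_a\|\le\kappa$ everywhere and $\E|\nabla y_a|^2\le L^2$ for all $a$. By \eqref{e:mehler}, $\|DG_a\|\le\kappa/2$. Also
\[
\nabla S_{ab}=\nabla^2y_a\,G_b+(DG_b)^\top\nabla y_a .
\]
As in \cite{chatterjee}, the Gaussian Poincar\'e inequality gives
\begin{equation}\label{e:curv}
\Delta\le\Delta_1\le m\kappa\,(1+L/2).
\end{equation}

The error of a linearization is governed by the Frobenius norm of the Hessian. Only its spectral norm appears in \eqref{e:curv}, and that can be smaller by a factor $\sqrt n$. For example, $h(x)=\sum_i\cos x_i$ is uncorrelated with the state, so its Kalman gain is zero. Yet $\kappa=O(n^{-1/2})$ and $L=O(1)$, so the normalized flow has error $O(n^{-1/2})$ at every noise level. Likewise, for $m$ quadratic measurements with $\kappa=O(n^{-1/2})$ we have $L^2\le2$, and the plain flow has error $O(mn^{-1/2}\log(1+s))$. Their Hessians need not commute.

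\subsection{Quadratic measurements}

For a quadratic $h$ the gradient is affine, and \eqref{e:mehler} reduces, in the original coordinates, to
\begin{equation}\label{e:mid}
G_a(x)=P\,(\nabla y_a)\Big(\frac{x+\bar x}2\Big).
\end{equation}
The measurement is linearized halfway between the particle and the prior mean.

For $m=1$ no numerical integration is needed. Write
\[
h(x)=h(\bar x)+c^\top(x-\bar x)+(x-\bar x)^\top M(x-\bar x)
\]
with $M$ symmetric. Then $\bar h=h(\bar x)+\tr PM$ and $C=c^\top Pc+2\tr\big((PM)^2\big)$. The particle moves on the integral curve of $G$,
\begin{equation}\label{e:curve}
X(\tau)=\bar x+\mathrm e^{\tau PM}(x^--\bar x)+\int_0^\tau\mathrm e^{tPM}Pc\diff t ,
\end{equation}
along which $\diff h/\diff\tau=CS$. By \eqref{e:rot}, a particle that is not lost ends at the point where
\begin{equation}\label{e:root}
h(X(\tau))=\bar h+\frac{C}{C+R}(z-\bar h)+\sqrt{\frac R{C+R}}\,\big(h(x^-)-\bar h\big).
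\end{equation}
The root is sought in the interval around $\tau=0$ on which $S\neq0$, where it is unique. So the update consists of one analytic step and one scalar equation per particle.

Its error is controlled by the excess kurtosis $\kappa_4=\E y^4-3$ of the predicted measurement. In standard coordinates write $y=b^\top x+x^\top Ax-\tr A$ with $A$ symmetric. Then $S=(b+2Ax)^\top(b+Ax)$, and Gaussian moment formulas give
\begin{equation}\label{e:quad}
\Delta^2=9|Ab|^2+8\tr A^4,\qquad \kappa_4=48\big(|Ab|^2+\tr A^4\big).
\end{equation}
Thus $\Delta^2\le3\kappa_4/16$, and \eqref{e:poly} yields
\begin{equation}\label{e:kurt}
\err\le12\sqrt{\kappa_4}
\end{equation}
for every dimension, Gaussian prior, scalar quadratic measurement and noise variance.

\subsection{A necessary and sufficient condition}

\begin{theorem}\label{t:iff}
Fix $m$ and $d$. Consider a sequence of models with Gaussian priors of arbitrary dimensions and polynomial measurement functions of degree at most $d$. The following are equivalent.
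\begin{enumerate}
\item[(i)] $C^{-1/2}(h(x)-\bar h)$ converges in law to $\mathcal N(0,I_m)$.
\item[(ii)] $\Delta\to0$.
\item[(iii)] The error of the normalized flow tends to zero uniformly over all $R\succeq0$.
\item[(iv)] The error of the normalized flow tends to zero for $R=C$.
\end{enumerate}
Moreover, if (i) fails, then no update satisfying \eqref{e:rot} has error tending to zero for $R=C$.
\end{theorem}

For a single Hermite degree, the equivalence of (i) and (ii) belongs to the theory of the fourth moment theorem \cite{nualart,np}. For mixed degrees we use the following consequence of \cite[Theorem~1.3]{aw}. For a symmetric tensor $f$ of order $i$, let $\|f\|_{(j)}$ be the spectral norm of its unfolding as an $n^j\times n^{i-j}$ matrix. There is a constant $c_d$ such that every polynomial $F$ of degree at most $d$ in a standard Gaussian vector satisfies
\begin{equation}\label{e:aw}
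q\,\|\E\nabla^iF\|_{(j)}\le c_d\,\big(\E|F-\E F|^q\big)^{1/q},\qquad q\ge2,\quad1\le j<i\le d .
\end{equation}

\begin{proof}
Different choices of $W$ differ by an orthogonal factor, which does not change $\Delta$. We may therefore take $W=C^{-1/2}$ in (ii) and (iv).

\emph{(i) implies (ii).} Write $y_a=\sum_{i=1}^dI_i(f_{a,i})$, where $I_i$ is the multiple Wiener--It\^o integral and $f_{a,i}$ is a symmetric tensor. Then
\[
\E\nabla^iy_a=i!\,f_{a,i},\qquad\sum_ii!\,\|f_{a,i}\|_F^2=1 .
\]
By hypercontractivity, every moment of $y_a$ is bounded along the sequence. So (i) implies that $(\E|y_a|^q)^{1/q}$ converges to its Gaussian value, which is at most $\sqrt q$. By \eqref{e:aw}, $\limsup\|f_{a,i}\|_{(j)}\le c_d/\sqrt q$ for every $q\ge2$. Hence $\|f_{a,i}\|_{(j)}\to0$ whenever $1\le j<i$.

By the product formula \cite[Chapter~2]{np}, $S_{ab}=\nabla y_a\cdot G_b$ is a linear combination of the multiple integrals of the symmetrized contractions
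\[
f_{a,i}\otimes_jf_{b,l},\qquad1\le j\le\min(i,l),
\]
with coefficients depending only on $i,l,j$. The terms with $i=l=j$ are constants. In every other term $j<i$ or $j<l$. A contraction is the matrix product of two unfoldings, so its Frobenius norm is then at most $\|f_{a,i}\|_{(j)}\|f_{b,l}\|_F$ or $\|f_{a,i}\|_F\|f_{b,l}\|_{(j)}$, respectively. These tend to zero, and so does the variance of $S_{ab}$. Since $\E S=I$, we get $\Delta\to0$.

\emph{(ii) implies (iii)} by \eqref{e:poly}, and (iii) contains (iv).

\emph{(iv) implies (i).} We use only \eqref{e:rot}, so this also proves the last assertion. For $R=C$ all angles equal $\pi/4$. A particle that is not lost satisfies $\sqrt2\,y(x^+)-\omega=y(x^-)$. In the true model, $\sqrt2\,y(x)-\omega=(y(x)-v')/\sqrt2$. Particles are lost with probability at most $\err$. Comparing the characteristic functions of the two expressions, the characteristic function $\psi$ of $y$ satisfies
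\begin{equation}\label{e:char}
\big|\psi(t)-\psi(t/\sqrt2)\,\mathrm e^{-|t|^2/4}\big|\le3\err,\qquad t\in\R^m .
\end{equation}
Apply this $j$ times and use $|\psi(t)-1|\le|t|^2/2$. The result is
\[
\big|\psi(t)-\mathrm e^{-(1-2^{-j})|t|^2/2}\big|\le3j\err+2^{-j-1}|t|^2 .
\]
Letting first $\err\to0$ and then $j\to\infty$ gives $\psi(t)\to\mathrm e^{-|t|^2/2}$.
\end{proof}

\section{Application}\label{s:app}

The update has three steps.
\begin{enumerate}
\item Compute $\bar h$, $C$ and the gain from the prior. At this point $\Delta$, $\Delta_1$ and $\Gamma$ can be estimated from prior particles.
\item When $z$ arrives, form $\omega$.
\item Move each particle independently by \eqref{e:plain} or \eqref{e:norm}. For a Gaussian prior and a scalar quadratic measurement, use \eqref{e:curve} and \eqref{e:root}.
\end{enumerate}
Two models illustrate the bounds.

\subsection{Superposed targets with a non-Gaussian prior}

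Let $x$ consist of $N$ independent targets $x_j$ with a common density $p_*$, which may be multimodal. Let $m$ sensors record the superposition $h(x)=\sum_jh_*(x_j)$. Then $y=N^{-1/2}\sum_jy_*(x_j)$, where $y_*$ is the whitened signal of one target.

If $G_*$ is a gain for one target, then the matrix with blocks $N^{-1/2}G_*(x_j)$ is a gain for the whole state. For scalar targets one may take
\[
G_*(x)=\frac1{p_*(x)}\int_x^\infty y_*(t)^\top p_*(t)\diff t .
\]
We get $S=N^{-1}\sum_jS_*(x_j)$ with $S_*=Dy_*G_*$. So $\Gamma$ keeps its single-target value, while $\Delta$ and $\Delta_1$ are their single-target values divided by $\sqrt N$. Whenever these values are finite, the normalized flow samples the joint posterior of all $N$ targets with error $O(N^{-1/2})$, uniformly in the noise.

\subsection{The amount of localization}

The multidimensional test in \cite{tb} uses the measurement $x^\top x+v$. We take $m$ independent copies of this measurement, with blocks $x_a\in\R^k$:
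\begin{equation}\label{e:bench}
x_a\sim\mathcal N(\bar x,I_k),\qquad|\bar x|^2=k,\qquad z_a=|x_a|^2+v_a,\qquad v_a\sim\mathcal N(0,6kr).
\end{equation}
Here $r>0$ is fixed. Each $|x_a|^2$ has mean $2k$ and variance $6k$, so $s=1/r$.

For $\theta\in[0,1]$, call an update \emph{$\theta$-localized} if it has the following form. It draws $N_p$ particles from the prior. It moves each block $x_a$ of each particle along the line through $x_a$ with direction $\bar x+\theta(x_a-\bar x)$. It then returns one of the particles. The step lengths and the final choice may depend on $z$, on all the particles and on extra randomness. The error $\err$ refers to the law of the returned particle.

The stated direction is that of the measurement gradient at $\bar x+\theta(x_a-\bar x)$. It stays parallel to itself along the line, so any number of steps is allowed. LEDH is $1$-localized. With exact means in place of particle averages, the block means stay parallel to $\bar x$. Hence EDH and the one-step and multi-step analytic filters of \cite{tb}, applied to each block, are $0$-localized. Weighting and resampling the moved particles does not change the class.

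\begin{theorem}\label{t:half}
Consider the model \eqref{e:bench}.
\begin{enumerate}
\item[(a)] The plain flow is $\frac12$-localized with $N_p=1$, and
\[
\err\le\sqrt{\frac{11m}{18k}}\,\log(1+1/r).
\]
\item[(b)] Let $\theta\ne\frac12$ and
\[
\beta=\frac1\pi\arcsin\frac{|2\theta-1|}{\sqrt{(6\theta^2+3)(1+r)}} .
\]
For $k\ge k_0(\theta,r)$, every $\theta$-localized update satisfies
\[
\err\ge1-(N_p+1)\,\mathrm e^{-m\beta^2/8}.
\]
For $m=N_p=1$, it satisfies $\liminf_{k\to\infty}\err\ge\beta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The direction is given by \eqref{e:mid}, and $S$ is diagonal. For one block, $b=2\bar x/\sqrt{6k}$ and $A=I/\sqrt{6k}$, so \eqref{e:quad} gives $11/(9k)$. Hence $\Delta^2=11m/(9k)$, and Theorem~\ref{t:plain} applies.

(b) Write a block as $x_a=\bar x+\alpha\,\bar x/\sqrt k+\xi$ with $\xi\perp\bar x$. For $\xi\ne0$ put
\[
U=\frac{(\sqrt k+\theta\alpha)^2}{|\xi|^2}.
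\]
Adding $\tau(\bar x+\theta(x_a-\bar x))$ to the block multiplies both $\sqrt k+\theta\alpha$ and $\xi$ by $1+\theta\tau$. So a $\theta$-localized move either preserves $U$ or ends with $\xi=0$.

Under the prior, $\alpha$ is standard Gaussian. As $k\to\infty$, the variable $(|\xi|^2-k)/\sqrt{2k}$ converges in law to an independent standard Gaussian $\alpha'$. In the true model we therefore have the joint limit
\[
\left(\sqrt k\,(U-1),\ \frac{z_a-2k}{\sqrt{6k}}\right)\longrightarrow\left(2\theta\alpha-\sqrt2\,\alpha',\ \frac{2\alpha+\sqrt2\,\alpha'}{\sqrt6}+\sqrt r\,v'\right).
\]
The correlation of the limit is $(2\theta-1)/\sqrt{(6\theta^2+3)(1+r)}$.

Say that a block \emph{agrees} with $z_a$ if $\xi\neq0$ and $(2\theta-1)(U-1)(z_a-2k)>0$. By the Gaussian orthant formula, a block of the true state agrees with probability tending to $\frac12+\beta$. A block of a prior particle is independent of $z$, and agrees with probability tending to $\frac12$. A move cannot turn disagreement into agreement. This proves the claim for $m=N_p=1$.

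Now take $k$ so large that both probabilities are within $\beta/4$ of their limits. Consider the event that at least $m(1+\beta)/2$ blocks agree. By Hoeffding's inequality, it has probability at least $1-\mathrm e^{-m\beta^2/8}$ for the true state. For each prior particle it has probability at most $\mathrm e^{-m\beta^2/8}$. The returned particle can lie in this event only if one of the $N_p$ prior particles does. Subtracting the two probabilities gives the bound.
\end{proof}

When $m\to\infty$ with $m=o(k)$, the error of midpoint linearization tends to zero without any weights. For every other fixed $\theta$ it tends to one, unless exponentially many particles are used. This compares update rules only, since a method that resamples the blocks separately is outside the class.

The order of the bound \eqref{e:kurt} is attained in this model. For $m=r=1$ it gives $\err=O(k^{-1/2})$. The third cumulant of $y$ is $\kappa_3=32k/(6k)^{3/2}$, and $\log\psi(t)=-t^2/2-\mathrm i\kappa_3t^3/6+O(1/k)$ for fixed $t$. So \eqref{e:char} at $t=1$ bounds the error of the normalized flow from below by a positive multiple of $k^{-1/2}$ for large $k$.

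\section{Conclusion}\label{s:conc}

The analytic solution of the exact flow remains useful far outside the linear Gaussian setting. Once it is transferred to the state by the right gain, joint Gaussianity of state and measurement is no longer needed. For Gaussian priors and polynomial measurements, Gaussianity of the predicted measurement is precisely what it requires.

The results have limits. They concern exactly integrated flows and the error averaged over the measurement, and no simulations are reported. They give no useful guarantee when the predicted measurement is far from Gaussian, as for a square of one state variable. Such cases are covered only if the measurement is a function of nearly Gaussian features, to which Corollary~\ref{c:lik} applies. For a general prior, the gain still requires solving \eqref{e:gain} once.

The bounds are stated for a single update. They also cover a window of measurements with nonlinear dynamics, if $x$ collects the initial state and the process noises and $h$ stacks the measurements. Mapping $x$ to the current state cannot increase the error. Whether a recursive version stays accurate over long times remains open.

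\begin{thebibliography}{99}
\bibitem{snyder} C. Snyder, T. Bengtsson, P. Bickel, J. Anderson, Obstacles to high-dimensional particle filtering, Monthly Weather Review 136 (2008).
\bibitem{dh07} F. Daum, J. Huang, Nonlinear filters with log-homotopy, Proc. SPIE 6699 (2007).
\bibitem{dh10} F. Daum, J. Huang, A. Noushin, Exact particle flow for nonlinear filters, Proc. SPIE 7697 (2010).
\bibitem{ding} T. Ding, M. Coates, Implementation of the Daum--Huang exact-flow particle filter, IEEE Statistical Signal Processing Workshop (2012).
\bibitem{tb} O. T\"or\H{o}, T. B\'ecsi, Analytic solution of the exact Daum--Huang flow equation for particle filters, arXiv:2209.00089 (2022).
\bibitem{licoates} Y. Li, M. Coates, Particle filtering with invertible particle flow, IEEE Transactions on Signal Processing 65 (2017).
\bibitem{reich} S. Reich, A dynamical systems framework for intermittent data assimilation, BIT Numerical Mathematics 51 (2011).
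\bibitem{fpf} T. Yang, P. G. Mehta, S. P. Meyn, Feedback particle filter, IEEE Transactions on Automatic Control 58 (2013).
\bibitem{carrillo} J. A. Carrillo, F. Hoffmann, A. M. Stuart, U. Vaes, The mean field ensemble Kalman filter: near-Gaussian setting, arXiv:2212.13239.
\bibitem{calvello} E. Calvello, P. Monmarch\'e, A. M. Stuart, U. Vaes, Accuracy of the ensemble Kalman filter in the near-linear setting, arXiv:2409.09800.
\bibitem{anderson} J. L. Anderson, A local least squares framework for ensemble filtering, Monthly Weather Review 131 (2003).
\bibitem{bhh} R. Baptista, B. Hosseini, A. W. Hsu, Approximating measures on function spaces: transport and truncation, arXiv:2609.17802 (2026).
\bibitem{chatterjee} S. Chatterjee, Fluctuations of eigenvalues and second order Poincar\'e inequalities, Probability Theory and Related Fields 143 (2009).
\bibitem{np} I. Nourdin, G. Peccati, Normal Approximations with Malliavin Calculus, Cambridge University Press, 2012.
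\bibitem{lnp} M. Ledoux, I. Nourdin, G. Peccati, Stein's method, logarithmic Sobolev and transport inequalities, Geometric and Functional Analysis 25 (2015).
\bibitem{nualart} D. Nualart, G. Peccati, Central limit theorems for sequences of multiple stochastic integrals, Annals of Probability 33 (2005).
\bibitem{aw} R. Adamczak, P. Wolff, Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order, Probability Theory and Related Fields 162 (2015), arXiv:1304.1826.
\end{thebibliography}

\end{document}
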